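# Global Convergence of BiLO for Unknown Functions: A Monotonicity Identity for the Darcy Inverse Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel Local Operator learning (BiLO) infers an unknown function in a partial differential equation (PDE) without an adjoint solve, by passing the value of the function to a network as an auxiliary variable. We show that the resulting update is not a gradient step, and that with the squared data loss the true coefficient can be unstable for every step size. We then prove that, for the Darcy problem with a positive source, the method converges globally when the auxiliary variable is the log-conductivity and the data loss is the Poisson loss. The reason is an exact monotonicity identity for the nonlinear forward map, valid in every dimension and at every contrast.

For Lipschitz conductivities with known boundary values, $K$ steps of constant size give squared error $O(1/K)$, however distant the initial guess. The lower level training loss enters this bound additively, and early stopping gives error $O(\delta^{1/4})$ under noise of size $\delta$. Simultaneous descent at both levels, formulated in function space, also converges globally. With weight decay, the iteration has a unique, globally attracting fixed point for arbitrary bounded data. This point has an explicit formula and recovers discontinuous conductivities with unknown interfaces at a Hölder rate.

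## 1. Introduction

Many inverse problems in hydrology, medical imaging and glaciology ask for a spatially varying coefficient of a PDE. The standard model is the Darcy problem: recover the conductivity $A=e^z$ in

$$-\nabla\cdot(e^{z}\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega \tag{1}$$

from a noisy observation $\hat u$ of the solution $u(z)$. The problem is ill-posed, and its least-squares formulation is nonconvex.

Zhang, Miles, Xie and Lowengrub introduced BiLO for such problems [1, 2]. They prove that its descent direction is accurate when the unknown is a finite vector of network inputs. For unknown functions they use an auxiliary variable, and in one experiment this outperforms the adjoint method. Their theorems do not cover that construction, and they leave the training dynamics to future work. This paper determines what the auxiliary variable method computes and proves that a suitable version of it solves the Darcy problem globally.

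### 1.1 Related work

**Output least squares** is minimized with adjoint-based iterations, whose classical convergence theory is local and restricts the nonlinearity [3]. For global minimizers of the discretized Tikhonov functional, Jin and Zhou prove the rate $\delta^{1/4}$ for coefficients in $H^2\cap W^{1,\infty}$, under $L^2$ noise and a positivity condition [4]. Harrach obtains global convergence for discretized problems with exact data by adding a global search [5].

**Methods based on the data gradient** avoid nonconvexity because (1) is linear in $A$. They include the transport approach [6], its viscous regularization [7], convex functionals [8, 9], adaptive systems [10, 11], and Wang's polynomial-time estimators [12]. These methods are global, but they differentiate the data or a smoothed version of it.

**Nudging** adjusts the coefficient at each point using only the misfit at that point. Pollard and DeConto introduced a rule of this kind for the logarithm of the sliding coefficient of an ice sheet [13]. The related theory of **Lavrentiev regularization** assumes a forward map that is monotone in a fixed Hilbert space [14]. We know of no earlier convergence theorem for such a rule applied to (1) in dimension two or higher.

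**Stability estimates** for (1) were obtained by Bonito, Cohen, DeVore, Petrova and Welper, who test the equation with the relative coefficient error multiplied by the state [15]. This is the closest precedent for our identity, which uses the relative error alone.

### Main Contributions

- We identify the BiLO direction for unknown functions and show that it can make the true coefficient unstable.
- We prove a monotonicity identity for the Darcy forward map and deduce global convergence of the update $z\leftarrow z+\tau(u(z)-\hat u)$, which is an instance of BiLO.
- We give error bounds that allow rough noise, an inexact lower level, and simultaneous descent.
- We compute the limit of the iteration with weight decay and prove that it recovers piecewise smooth conductivities.

Section 2 derives the method and summarizes the results. Section 3 discusses their scope. Precise statements and proofs are in Appendix A.

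## 2. Method

### 2.1 Inferring an unknown function

BiLO trains a local operator $U(x,z;W)$ with a scalar input $z$, and evaluates it at $z=z(x)$. The boundary condition is imposed exactly. The lower level asks that the PDE residual vanish (Condition 1), together with its derivative in the auxiliary variable (Condition 2).

In Condition 2 the spatial derivatives of $z$ are held fixed. It therefore says that the residual of $x\mapsto U(x,z(x)+c)$, for the coefficient $z+c$, has zero derivative in the *constant* $c$. This is the linearized PDE in the direction of the constant function $1$. If the PDE and its linearization are uniquely solvable, the two conditions give

$$U(\cdot,z(\cdot))=u(z),\qquad \partial_zU(\cdot,z(\cdot))=u'(z)[1].$$

For a data loss $\int_\Omega\ell(u,\hat u)$, the BiLO direction and the true $L^2$ gradient are thus

$$g_{\rm BiLO}=\ell_u(u,\hat u)\,u'(z)[1],\qquad g_{\rm true}=u'(z)^*[\ell_u(u,\hat u)]. \tag{2}$$

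On a grid, BiLO replaces the transposed Jacobian by the diagonal matrix of the Jacobian's row sums. Since $u'(z)$ is nonlocal, the difference remains when the lower level is solved exactly. Throughout, we update the values of the unknown function directly, by $z\leftarrow z-\tau g_{\rm BiLO}$.

### 2.2 Network architecture and data loss

Equation (1) has the symmetry $u(z+c)=e^{-c}u(z)$. We take the log-conductivity as the auxiliary variable and use

$$U(x,z;W)=e^{-z}N(x;W),\qquad N|_{\partial\Omega}=0.$$

The residual is then invariant under constant shifts of $z$. Hence Condition 2 holds for all weights, and $\partial_zU=-U$.

Consider the data losses defined by

$$\ell_u(u,\hat u)=u^{p-2}(u-\hat u),\qquad p\ge1. \tag{3}$$

The squared loss is the case $p=2$. The case $p=1$ is the Poisson loss $u-\hat u\log u$, for which $g_{\rm BiLO}=\hat u-U$. This expression makes sense for data of either sign.

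### 2.3 Algorithm and Theoretical Analysis

**Algorithm.** At step $k$, the lower level supplies an approximation $v_k$ of $u(z_k)$. The upper level sets

$$z_{k+1}=z_k+\tau\big(v_k-\hat u-R'(z_k)\big). \tag{4}$$

We consider two pointwise regularizers. The *soft box* has $R'=\lambda\rho$, where $\rho(t)=\operatorname{sign}(t)(|t|-M)_+$. *Weight decay* has $R'(t)=\alpha t$.

**Theoretical Analysis.** The convergence results rest on the identity

$$\int_\Omega e^{y}\,\nabla\big(u(z)-u(y)\big)\cdot\nabla(z-y)=-\int_\Omega f\,\big(e^{-(z-y)}-1+(z-y)\big), \tag{5}$$

which holds for all bounded measurable $z,y$ with $z-y\in H_0^1(\Omega)$. Its right side is nonpositive when $f\ge0$. We prove five results.

- **Instability.** For every $p>1$ there is a smooth positive source for which the true coefficient is unstable, with exact data and an exact lower level (Theorem 1).
- **Global convergence.** For $p=1$, the continuous-time method converges to the true coefficient $z^*$ from every bounded initial guess in $z^*+H^1_0$ (Theorem 2).
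- **Approximation error.** Let $z^*$ be Lipschitz, and use the soft box. With $T=K\tau$, the mean squared error of $K$ iterates is at most a constant times $T^{-1}+T^3\delta^2+{}$(mean residual loss) (Theorem 3).
- **Simultaneous descent.** One gradient step on the weak residual loss per upper level step suffices for global convergence (Theorem 4).
- **Arbitrary data and discontinuous coefficients.** With weight decay and an exact lower level, (4) converges geometrically, for small $\tau$ and any bounded $z_0$ and $\hat u$, to
$$z_\alpha=-\frac{\hat u}{\alpha}+\log\Big(1+\frac1\alpha\,u\big(-\hat u/\alpha\big)\Big). \tag{6}$$
This limit approximates piecewise smooth coefficients without knowledge of their interfaces or boundary values (Theorem 5).

### 2.4 Difference between BiLO and classical regularization

The inner product in (5) depends on the base point $y$, so the theory of monotone operators does not apply directly. In particular, the norm in which the error decreases involves the unknown coefficient. The algorithm never evaluates that norm.

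The norm also contains a gradient, whereas the noise is only bounded. We absorb the accumulated noise into the coefficient, which needs no regularity. The noise is therefore never differentiated.

For smooth $\hat u$, the conductivity $A=e^{z_\alpha}$ solves $-\alpha\Delta A-\nabla\cdot(A\nabla\hat u)=f$. Thus BiLO with weight decay computes a viscous regularization of the kind proposed by Alessandrini [7]. Formula (6) follows from the classical Kirchhoff transformation. It requires one forward solve, but at exponentially large contrast, so its main use is theoretical.

## 3. Conclusion

For unknown functions, BiLO is a pointwise feedback method, and its convergence depends on the data loss. For the Darcy problem, the Poisson loss is the only member of the family (3) that makes the true coefficient stable for all positive sources. With this loss the method converges globally, without an adjoint or a derivative of the data.

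The recovery results assume a positive source, observations throughout the domain, and uniformly bounded noise. The constants grow rapidly with the coefficient bounds, and we do not claim that the exponents are optimal. The analysis is in function space. Theorem 3 applies to a lower level network through its residual, but does not prove that network training makes the residual small. Gradient descent on the weights of a second network representing $z$ is not covered.

## Appendix A. Theoretical Analysis

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $0\le f\in L^\infty(\Omega)$. We write $\|\cdot\|$ for the $L^2$ norm and set $X=H^1_0\cap L^\infty$. For $z\in L^\infty$, let $L_z=-\nabla\cdot(e^z\nabla\,\cdot\,):H_0^1\to H^{-1}$, so that $u(z)=L_z^{-1}f$. The exact data are $u^*=u(z^*)$. Define

$$\langle\varphi,\psi\rangle_y=\int_\Omega e^y\nabla\varphi\cdot\nabla\psi,\qquad |\varphi|_y^2=\langle\varphi,\varphi\rangle_y,$$

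$$h(t)=e^{-t}-1+t,\qquad \mathcal D(\zeta)=\int_\Omega f\,h(\zeta).$$

The function $h$ is convex, and $h(t)\ge c\min(t^2,|t|)$. A subscript $*$ means $y=z^*$. Constants may change from line to line.

We use two standard estimates. The maximum principle [16, Theorems 8.1 and 8.16] gives

$$z\ge-m\quad\Longrightarrow\quad0\le u(z)\le C_0e^m, \tag{A.1}$$

where $C_0$ depends only on $\Omega$ and $f$. For $|z|,|y|\le m$ and $g\in L^2$, the energy estimate gives

$$\|\nabla L_y^{-1}g\|\le C_m\|g\|,\qquad \|\nabla(L_z^{-1}g-L_y^{-1}g)\|\le C_m\|(z-y)\nabla L_y^{-1}g\|. \tag{A.2}$$

### A.1 Instability

**Setup.** Let $\Omega=(-1,1)$, $A^*\equiv1$ and $\hat u=u^*$. We use the BiLO direction (2) with the loss (3). The auxiliary variable may be $A$, as in [1], or $\log A$. The iteration acts on positive continuous conductivities with $A(\pm1)=1$.

**Theorem 1 (Instability of the true coefficient).** *For every $p>1$ there is a smooth, strictly positive $f$ with the following properties.*

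*(i) For every $\tau>0$, the fixed point $A^*$ is unstable in the supremum norm.*

*(ii) If a penalty $\frac w2\|A'\|^2$ is added, the linearized continuous-time method has an eigenvalue with positive real part for all sufficiently small $w>0$.*

*Proof.* Let $f>0$ be smooth and let $F'=f$. The solution satisfies $u_x=(c-F)/A$, with $c=\int(F/A)\big/\int(1/A)$. It therefore depends smoothly, in $C^1$, on $A\in C[-1,1]$ near $1$. Since $u^*_x(\pm1)\neq0$, the ratios $u/u^*$ and $u'[1]/u^*$ depend smoothly on $A$ in the supremum norm. At $A=1$ they equal $1$ and $-1$.

For either auxiliary variable, the iteration is thus a smooth map near its fixed point, with derivative $I+\tau Q$. Here

$$Q\zeta=(u^*)^{p-1}\psi,\qquad-\psi_{xx}=(\zeta u^*_x)_x,\quad\psi(\pm1)=0.$$

Put $G=(u^*)^p/p$ and $\Phi(\mu)=\int_{-1}^1e^{\mu G}dx$. Suppose that $\Phi(\mu)=0$, and set

$$\psi(x)=e^{-\mu G(x)}\int_{-1}^xe^{\mu G},\qquad\zeta=\mu(u^*)^{p-1}\psi.$$

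Then $\psi(\pm1)=0$ and $\psi_x+\zeta u_x^*=1$. Hence $Q\zeta=\zeta/\mu$.

We next find a zero with $\operatorname{Re}\mu>0$. For the limiting profile $u^*=1-|x|$, the function $\Phi$ is

$$\Phi_0(\mu)=\frac2p\int_0^1t^{1/p-1}e^{\mu t/p}\,dt.$$

It is entire of exponential type. If it had no zeros, Hadamard's theorem would make $\log\Phi_0$ affine, whereas $\log\Phi_0$ is strictly convex on $\mathbb R$. So it has a zero, which is not real.

Let $\mu/p=a+ib$ with $a\le0$ and $b\ne0$. The weight $t^{1/p-1}e^{at}$ is positive and strictly decreasing. Splitting the integral at the zeros of $\sin bt$ expresses $\operatorname{Im}\Phi_0(\mu)$ as an alternating sum with strictly decreasing terms, which is nonzero. Thus every zero of $\Phi_0$ has positive real part.

Now take

$$u^*=\sqrt{1+\epsilon^2}-\sqrt{x^2+\epsilon^2},\qquad f=\epsilon^2(x^2+\epsilon^2)^{-3/2}.$$

As $\epsilon\to0$, $\Phi\to\Phi_0$ locally uniformly. By Hurwitz's theorem, for small $\epsilon$ the operator $Q$ has an eigenvalue $\nu_0$ with $\operatorname{Re}\nu_0>0$. Then $|1+\tau\nu_0|>1$. A fixed point of a $C^2$ map on a Banach space is unstable if the derivative has spectral radius greater than one [17, Theorem 5.1.5]. This proves (i).

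For (ii), the linearization is $Q+w\partial_x^2$ with Dirichlet conditions, and $Q$ is compact on $L^2$. Choose a closed disc about $\nu_0$ in the open right half-plane that contains no other spectrum of $Q$. The resolvents $(\nu-w\partial_x^2)^{-1}$ converge strongly to $1/\nu$ as $w\to0$. By compactness,

$$S_w(\nu):=I-(\nu-w\partial_x^2)^{-1}Q\longrightarrow I-Q/\nu$$

in norm, uniformly on the disc.

Suppose $S_w$ were invertible on the whole disc along a sequence $w\to0$. The inverses are uniformly bounded on the boundary circle, and hence at $\nu_0$ by the maximum principle. This contradicts $S_w(\nu_0)\zeta\to0$. By the Fredholm alternative, $Q+w\partial_x^2$ has an eigenvalue in the disc for all small $w$. ∎

### A.2 Monotonicity and Global Convergence

**Lemma 1 (Monotonicity identity).** *Let $z,y\in L^\infty$ with $\zeta=z-y\in X$, and let $v=L_z^{-1}(f+r)$ with $r\in L^2$. Then*

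$$\langle v-u(y),\zeta\rangle_y=-\mathcal D(\zeta)+\int_\Omega r\,(1-e^{-\zeta}).$$

*Proof.* The function $1-e^{-\zeta}$ lies in $H_0^1$, and $e^z\nabla(1-e^{-\zeta})=e^y\nabla\zeta$. Testing the equation for $v$ with it gives $\langle v,\zeta\rangle_y=\int(f+r)(1-e^{-\zeta})$. Subtract $\langle u(y),\zeta\rangle_y=\int f\zeta$. ∎

The forward map is also Lipschitz in the same norm, with no regularity assumption on the coefficients.

**Lemma 2.** *Let $|z|,|y|\le m$. Then*

$$\|\varphi\nabla u(y)\|\le C_m\|\nabla\varphi\|\qquad\text{for all }\varphi\in H_0^1. \tag{A.3}$$

*If $\zeta=z-y\in X$, then $|u(z)-u(y)|_y\le C_m|\zeta|_y$.*

*Proof.* Write $u=u(y)$. For $\varphi\in X$, testing with $u\varphi^2$ gives

$$\int e^y\varphi^2|\nabla u|^2=\int fu\varphi^2-2\int e^yu\varphi\nabla\varphi\cdot\nabla u.$$

Young's inequality, (A.1) and Poincaré's inequality give (A.3). Truncation and Fatou's lemma extend it to $H_0^1$.

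Now let $\varphi=u(z)-u\in X$. Test the equation for $u(z)$ with $e^{-\zeta}\varphi$, test the equation for $u$ with $\varphi$, and subtract:

$$|\varphi|_y^2=\int f(e^{-\zeta}-1)\varphi+\int e^y\varphi\,(\nabla\varphi+\nabla u)\cdot\nabla\zeta.$$

We have $|e^{-\zeta}-1|\le C_m|\zeta|$ pointwise and $\|\varphi\|_\infty\le C_m$. With (A.3), the right side is at most $C_m|\varphi|_y|\zeta|_y$. ∎

**Theorem 2 (Global convergence).** *Assume that $f>0$ a.e., $z^*\in L^\infty$ and $z_0-z^*\in X$. The problem*

$$\dot z=u(z)-u^*,\qquad z(0)=z_0$$

*has a unique solution that is bounded on bounded time intervals and satisfies $z-z^*\in C^1([0,\infty);H_0^1)$. For every $T>0$,*

$$\tfrac12|z(T)-z^*|_*^2+\int_0^T\mathcal D(z(t)-z^*)\,dt=\tfrac12|z_0-z^*|_*^2. \tag{A.4}$$

*Moreover, $z(t)\to z^*$ in $L^2$ as $t\to\infty$.*

*Proof.* Fix $T$, and put $m_-=\|z_0\|_\infty+T\|u^*\|_\infty$ and $m_+=\|z_0\|_\infty+TC_0e^{m_-}$. Consider the closed subset of $z^*+C([0,T];H_0^1)$ on which $-m_-\le z\le m_+$. By (A.1), it contains every bounded solution and is invariant under the map $z\mapsto z_0+\int_0^t(u(z)-u^*)$. By Lemma 2, a power of this map is a contraction. This gives existence and uniqueness.

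Let $\zeta=z-z^*$. Lemma 1 gives $\frac{d}{dt}\frac12|\zeta|_*^2=-\mathcal D(\zeta)$, which is (A.4).

Fix $a>0$ and let $b=a/(2\|u^*\|_\infty)$. Since $\dot\zeta\ge-\|u^*\|_\infty$, the inequality $\zeta(t,x)\ge a$ implies $\zeta(\cdot,x)\ge a/2$ on $[t,t+b]$. Likewise, for $t\ge b$, the inequality $\zeta(t,x)\le-a$ implies $\zeta(\cdot,x)\le-a/2$ on $[t-b,t]$. Therefore

$$\int_{\{|\zeta(t)|\ge a\}}f\le C_a\int_{t-b}^{t+b}\mathcal D(\zeta(s))\,ds.$$

The right side tends to zero by (A.4), so $\zeta(t)\to0$ in measure. Since $\zeta(t)$ is bounded in $H_0^1$, Rellich's theorem gives convergence in $L^2$. ∎

### A.3 Approximation Error

**Setup.** Assume that $f\ge f_0>0$, $z^*\in W^{1,\infty}$, $\nabla u^*\in L^\infty$ and $z_0-z^*\in X$. The assumption on $u^*$ is automatic when $\partial\Omega$ is $C^{1,1}$. Choose the soft box parameters so that

$$M\ge\|z^*\|_\infty+1,\qquad\lambda>0,\qquad\lambda\,\big\|e^{z^*}|\nabla z^*|^2\big\|_\infty\le\frac{f_0}{2e}. \tag{A.5}$$

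Put $m_1=\max\{\|z_0\|_\infty,\ M+(\|u^*\|_\infty+2)/\lambda\}$. Fix $V\ge C_0e^{m_1}+1$, and put $m=\max\{m_1,\ M+(V+1)/\lambda\}$. We consider

$$z_{k+1}=z_k+\tau\big(v_k-\hat u_k-\lambda\rho(z_k)\big),\qquad\|\hat u_k-u^*\|_\infty\le\delta\le1. \tag{A.6}$$

Since $\hat u_k$ may depend on $k$, it can also absorb errors made in representing the update. The lower level output is any sequence of the form

$$v_k=L_{z_k}^{-1}(f+r_k)+\xi_k,\qquad-1\le v_k\le V,\quad\|r_k\|\le1,\quad\xi_k\in H_0^1.$$

When $\xi_k=0$, the quantity $\|r_k\|^2$ is the residual loss of [1] in integral form. The term $\xi_k$ allows errors that are small only in the energy norm.

**Theorem 3 (Global error bound).** *There are $\tau_0>0$ and $C$, depending only on $\Omega,f,z^*,z_0,M,\lambda,V$, such that for $\tau\le\tau_0$ and $T=K\tau\ge1$,*

$$\frac1K\sum_{k<K}\|z_k-z^*\|^2\le C\Big(\frac1T+T^3\delta^2+\frac1K\sum_{k<K}\big(\|r_k\|^2+T\|\nabla\xi_k\|^2\big)\Big).$$

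*Proof.* We require $\tau_0\le\min\{1,1/(2\lambda)\}$.

*Step 1: separating the noise.* Define $y_0=z_0$ and

$$y_{k+1}=y_k+\tau\big(v_k-u^*-\lambda\rho(y_k)\big),$$

with the same $v_k$ as in (A.6). The function $t\mapsto t-\tau\lambda\rho(t)$ is nondecreasing and 1-Lipschitz. Both $v_k-\hat u_k$ and $v_k-u^*$ take values in $[-\|u^*\|_\infty-2,\ V+1]$. Induction gives

$$-m_1\le z_k,\,y_k\le m,\qquad\|z_k-y_k\|_\infty\le k\tau\delta. \tag{A.7}$$

Since $\rho(z^*)=0$, induction also gives $\zeta_k:=y_k-z^*\in X$ and $\rho(y_k)\in X$. Put $E_k=|\zeta_k|_*^2$ and $\mathcal D_k=\mathcal D(\zeta_k)$. By (A.7), $\|\zeta_k\|^2\le C\mathcal D_k$.

*Step 2: the regularizer.* We have $\nabla\rho(y_k)=\mathbf 1_{\{|y_k|>M\}}\nabla y_k$ and $2\nabla y_k\cdot\nabla\zeta_k\ge|\nabla y_k|^2-|\nabla z^*|^2$. Where $|y_k|>M$, we have $|\zeta_k|\ge1$ and hence $h(\zeta_k)\ge1/e$. By (A.5),

$$2\lambda\langle\rho(y_k),\zeta_k\rangle_*\ge\lambda|\rho(y_k)|_*^2-\tfrac12\mathcal D_k.$$

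Expanding $E_{k+1}$ and using $2\tau\lambda\le1$, we obtain

$$E_{k+1}\le E_k+2\tau\langle v_k-u^*,\zeta_k\rangle_*+2\tau^2|v_k-u^*|_*^2+\tfrac\tau2\mathcal D_k. \tag{A.8}$$

*Step 3: the misfit.* Let $\tilde v_k=L_{y_k}^{-1}(f+r_k)$ and $b_k=|v_k-\tilde v_k|_*$. For $k<K$, the estimates (A.2) and (A.7) and the bound on $\nabla u^*$ give

$$b_k\le C(T\delta+\|\nabla\xi_k\|),\qquad|\tilde v_k-u^*|_*^2\le C(\mathcal D_k+\|r_k\|^2).$$

Lemma 1 and Young's inequality give

$$\langle\tilde v_k-u^*,\zeta_k\rangle_*\le-\mathcal D_k+C\|r_k\|\|\zeta_k\|\le-\tfrac34\mathcal D_k+C\|r_k\|^2.$$

Also $2\tau b_k\sqrt{E_k}\le E_k/K+\tau Tb_k^2$. Insert these bounds into (A.8), and reduce $\tau_0$ so that the term $C\tau^2\mathcal D_k$ is at most $\frac\tau2\mathcal D_k$. This yields

$$E_{k+1}\le\Big(1+\frac1K\Big)E_k-\frac\tau2\mathcal D_k+C\tau\big(\|r_k\|^2+Tb_k^2\big).$$

*Step 4: summation.* Multiply by $(1+1/K)^{-k-1}\in[1/e,1]$ and sum over $k<K$:

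$$\tau\sum_{k<K}\mathcal D_k\le C\Big(E_0+\tau\sum_{k<K}\big(\|r_k\|^2+Tb_k^2\big)\Big).$$

Divide by $T$ and use $\|z_k-z^*\|^2\le C(\mathcal D_k+T^2\delta^2)$. ∎

The exact lower level $v_k=u(z_k)$ is admissible, by induction using (A.1) and (A.7). With exact data it gives $\sum_k\|z_k-z^*\|^2\le C/\tau$, so the whole sequence converges at a constant step size. With noisy data, stop at $T\asymp\delta^{-1/2}$. By convexity, the average of the iterates then has $L^2$ error $O(\delta^{1/4})$, after $O(\delta^{-1/2})$ forward solves.

### A.4 Simultaneous Descent

**Setup.** We keep the assumptions and parameters of A.3, but never solve the PDE. Starting from any $w_0\in H_0^1$, the lower level takes one step

$$w_{k+1}=w_k-\gamma\nabla_w\,\tfrac12\|L_{z_k}w-f\|_{H^{-1}}^2\Big|_{w=w_k}$$

for each step of (A.6). The gradient and the dual norm refer to the norm $\|\nabla\cdot\|$ on $H_0^1$. The upper level uses $v_k=\min\{V,\max\{-1,w_k\}\}$.

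**Theorem 4 (Global convergence of simultaneous descent).** *Let $0<\gamma\le e^{-2m}$ and $\tau=K^{-1/2}\le\tau_0$. Then, with $C$ independent of $K$ and $\delta$,*

$$\frac1K\sum_{k<K}\|z_k-z^*\|^2\le C\big(K^{-1/2}+K^{3/2}\delta^2\big).$$

*Proof.* The bounds (A.7) hold because $-1\le v_k\le V$. The operator $B_k=(-\Delta)^{-1}L_{z_k}$ is self-adjoint on $H_0^1$, with spectrum in $[e^{-m},e^m]$. The lower level step reads

$$w_{k+1}-u(z_k)=(I-\gamma B_k^2)(w_k-u(z_k)),$$

so it contracts the error by the factor $q=1-\gamma e^{-2m}<1$. By (A.2),

$$\|\nabla(u(z_{k+1})-u(z_k))\|\le C\|z_{k+1}-z_k\|_\infty\le C\tau.$$

It follows that $\|\nabla(w_k-u(z_k))\|\le C(q^k+\tau)$.

Put $\xi_k=v_k-u(z_k)$. Where $v_k\ne w_k$, we have $\nabla\xi_k=-\nabla u(z_k)$, and $|w_k-u(z_k)|\ge1$ by (A.1). Hence (A.3) gives $\|\nabla\xi_k\|\le C(q^k+\tau)$. Theorem 3 with $r_k=0$ now gives the bound $C(T^{-1}+T^3\delta^2+\tau+T\tau^2)$, and $T=K^{1/2}$. ∎

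### A.5 Arbitrary Data and Discontinuous Coefficients

**Setup.** For $\alpha>0$ we consider

$$z_{k+1}=z_k+\tau\big(u(z_k)-\hat u-\alpha z_k\big). \tag{A.9}$$

We call $z^*$ *piecewise regular* if $\partial\Omega$ is smooth and there is a finite union $\Gamma\subset\Omega$ of disjoint smooth closed hypersurfaces such that $z^*$ and $\nabla u^*$ are Lipschitz on each component of $\Omega\setminus\Gamma$. By transmission regularity [18, Chapter 4], this holds when $z^*$ and $f$ are smooth up to the boundary of each component.

**Theorem 5 (Weight decay).** *Let $\hat u,z_0\in L^\infty$ be arbitrary.*

*(i) The function $z_\alpha$ in (6) is the only fixed point of (A.9) in $L^\infty$.*

*(ii) There are $\tau_0>0$ and $C$, depending on $\Omega,f,\alpha,\hat u,z_0$, such that $\|z_k-z_\alpha\|\le C(1-\tau\alpha/2)^k$ for $\tau\le\tau_0$.*

*(iii) Suppose that $f\ge f_0>0$, that $z^*$ is piecewise regular, and that $\|\hat u-u^*\|_\infty\le\delta\le\alpha^{3/2}\le1$. Then, with $C$ depending only on $\Omega,f,z^*$,*

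$$\|z_\alpha-z^*\|_{L^1}\le C\big(\alpha^{1/10}+\delta\alpha^{-3/2}\big).$$

*In particular, $\alpha=\delta^{5/8}$ gives error $O(\delta^{1/16})$.*

For (iii) we replace each jump by a thin layer on the side selected by the flux.

**Lemma 3.** *Let $z^*$ be piecewise regular. For $0<\alpha\le1$ there is $z^\dagger\in X$ such that, with $C$ independent of $\alpha$,*

$$\|z^\dagger\|_\infty\le C,\qquad\|z^\dagger-z^*\|_{L^1}\le C\alpha^{4/5},\qquad\|\nabla(u^*+\alpha z^\dagger-u(z^\dagger))\|\le C\alpha^{3/5}.$$

*Proof.* Put $A^*=e^{z^*}$, $\varepsilon=\alpha^{1/5}$ and $\omega=\alpha/\varepsilon=\alpha^{4/5}$.

*Construction.* Each side of each component of $\Gamma$, and the inner side of each component of $\partial\Omega$, has a collar of points $\sigma+t\,n(\sigma)$ with $0<t<t_0$. Here $n$ is the unit normal pointing into the collar. For small $t_0$ the collars are disjoint. Let $\nabla_T$ denote the part of the gradient tangent to the level sets of $t$.

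In a collar, let $a(\sigma)$ and $\beta(\sigma)$ be the limits of $A^*$ and $\partial_tu^*$ as $t\downarrow0$. Primes denote the values in the opposite collar. Flux continuity gives $a'\beta'=-a\beta$ on $\Gamma$, and $u^*\ge0$ gives $\beta\ge0$ on $\partial\Omega$.

Let $\chi(s)=\min\{1,\max\{0,(1+s)/2\}\}$. Let $\theta$ be a fixed smooth cutoff with values in $[0,1]$, with $\theta(0)=1$ and $\theta=0$ near $t_0$. Define

$$j=\begin{cases}(a'-a)\,\chi(a\beta/\varepsilon)&\text{on }\Gamma,\\1-a&\text{on }\partial\Omega,\end{cases}\qquad\kappa=\max\{\beta,\varepsilon\},\qquad c=j\,e^{-\kappa t/\alpha}\theta(t).$$

Extend $c$ by zero outside the collars, and set $A^\dagger=A^*+c$.

Since $\chi(s)+\chi(-s)=1$, the two traces of $A^\dagger$ on $\Gamma$ agree. So $A^\dagger$ is Lipschitz, and it equals $1$ on $\partial\Omega$. In a collar, $a+c$ is a convex combination of $a$ and $a'$, or of $a$ and $1$, while $|A^*-a|\le Ct_0$. For small fixed $t_0$, the function $A^\dagger$ is therefore bounded above and away from zero, uniformly in $\alpha$. Since $|c|\le Ce^{-t/\omega}$, the function $z^\dagger=\log A^\dagger$ has the first two properties.

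*The defect.* For $\varphi\in H_0^1$, the equations for $u^*$ and $u(z^\dagger)$ give

$$\langle u^*+\alpha z^\dagger-u(z^\dagger),\varphi\rangle_{z^\dagger}=\int(\alpha\nabla A^\dagger+c\nabla u^*)\cdot\nabla\varphi=\int(F_1+F_2)\cdot\nabla\varphi.$$

Here, with all gradients taken off $\Gamma$,

$$F_1=\alpha\nabla A^*+\alpha\nabla_Tc+(\alpha\partial_tc+c\,\partial_tu^*)\nabla t,\qquad F_2=c\,\nabla_Tu^*.$$

Wherever $j\ne0$ we have $\beta\ge-C\varepsilon$, and so $0\le\kappa-\beta\le C\varepsilon$. Also $|\nabla_Tj|\le C/\varepsilon$, $|\nabla_T\kappa|\le C$ and $|\partial_tu^*-\beta|\le Ct$. With $P=e^{-t/(2\omega)}$, these bounds give

$$|\nabla_Tc|\le\frac C\varepsilon\Big(1+\frac t\omega\Big)P^2\le\frac C\varepsilon P,\qquad|\alpha\partial_tc+c\,\partial_tu^*|\le C(\varepsilon+t+\alpha)P^2\le C\varepsilon P.$$

Since $\alpha/\varepsilon\le\varepsilon$, we obtain $\|F_1\|\le C(\alpha+\varepsilon\omega^{1/2})\le C\alpha^{3/5}$.

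The field $F_2$ is Lipschitz in each collar and tangent to its boundary, and $|\nabla\cdot F_2|\le CP/\varepsilon$. Integrate by parts in each collar and apply the trace inequality on the level sets of $t$:

$$\Big|\int F_2\cdot\nabla\varphi\Big|\le\frac C\varepsilon\int_0^{t_0}P\,dt\ \|\nabla\varphi\|\le C\frac\omega\varepsilon\|\nabla\varphi\|=C\alpha^{3/5}\|\nabla\varphi\|.$$

Taking $\varphi=u^*+\alpha z^\dagger-u(z^\dagger)$ proves the third property. ∎

*Proof of Theorem 5.* (i) Let $\psi=u(-\hat u/\alpha)\ge0$ and $v=\alpha\log(1+\psi/\alpha)\in X$. Then $z_\alpha=(v-\hat u)/\alpha$ and $e^{z_\alpha}\nabla v=e^{-\hat u/\alpha}\nabla\psi$. Hence $v=u(z_\alpha)$, and $z_\alpha$ is a fixed point.

If $z$ is another, then $\zeta=z-z_\alpha=(u(z)-u(z_\alpha))/\alpha$ lies in $X$. Lemma 1 gives $\alpha|\zeta|_{z_\alpha}^2=-\mathcal D(\zeta)\le0$, so $\zeta=0$.

(ii) Let $\tau\alpha\le1$. Since $u\ge0$, induction gives $z_k\ge-\max\{\|z_0\|_\infty,\|\hat u\|_\infty/\alpha\}$. Then (A.1) bounds $u(z_k)$, and (A.9) bounds $z_k$ from above. These bounds are uniform in $k$ and $\tau$.

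Write $z_k=z_\alpha+\zeta_k+(1-\tau\alpha)^k(z_0-z_\alpha)$. Then $\zeta_0=0$ and

$$\zeta_{k+1}=(1-\tau\alpha)\zeta_k+\tau\big(u(z_k)-u(z_\alpha)\big),$$

so $\zeta_k\in X$. Put $g_k=u(z_\alpha+\zeta_k)-u(z_\alpha)$, and use the energy norm at $z_\alpha$. Lemma 1, Lemma 2 and (A.2) give, respectively,

$$\langle g_k,\zeta_k\rangle\le0,\qquad|g_k|\le\Lambda|\zeta_k|,\qquad|u(z_k)-u(z_\alpha+\zeta_k)|\le C(1-\tau\alpha)^k,$$

with $\Lambda$ and $C$ independent of $k$ and $\tau$. For $\tau\le\alpha/(\alpha^2+\Lambda^2)$ we have $(1-\tau\alpha)^2+\tau^2\Lambda^2\le(1-\tau\alpha/2)^2$. Therefore

$$|\zeta_{k+1}|\le(1-\tau\alpha/2)|\zeta_k|+C\tau(1-\tau\alpha)^k.$$

Summing the geometric series gives $|\zeta_k|\le(2C/\alpha)(1-\tau\alpha/2)^k$, which proves (ii).

(iii) Take $z^\dagger$ from Lemma 3 and put $y=z^\dagger-(\hat u-u^*)/\alpha$. This function is bounded uniformly in $\alpha$, because $\delta\le\alpha$. The noise cancels in the difference

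$$\zeta:=z_\alpha-y=\frac{u(z_\alpha)-u^*}{\alpha}-z^\dagger\in X.$$

Thus $u(z_\alpha)=u^*+\alpha z^\dagger+\alpha\zeta$. Apply Lemma 1 at the base point $y$, followed by Lemma 3 and (A.2):

$$\alpha|\zeta|_y^2+\mathcal D(\zeta)=\langle u(y)-u^*-\alpha z^\dagger,\zeta\rangle_y\le C\big(\alpha^{3/5}+\delta/\alpha\big)|\zeta|_y.$$

Young's inequality gives $\mathcal D(\zeta)\le C(\alpha^{1/5}+\delta^2\alpha^{-3})\le C$. Since $h(t)\ge c\min(t^2,|t|)$ and $f\ge f_0$,

$$\|\zeta\|_{L^1}\le C\big(\mathcal D(\zeta)^{1/2}+\mathcal D(\zeta)\big)\le C\big(\alpha^{1/10}+\delta\alpha^{-3/2}\big).$$

Adding $\|y-z^*\|_{L^1}\le C(\alpha^{4/5}+\delta/\alpha)$ completes the proof. ∎
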